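# Mundlak Equivalence in Partially Linear Panels: Minimax Rates and the Value of Correlated Random Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear panel, correlated random effects (CRE) and fixed effects (FE) give the same slope estimate. We ask whether they allow the same precision when the covariate function and the bank-effect function are nonparametric. Let $a$ and $b$ be the smoothness-to-dimension ratios of these two functions, with $b$ capped at $1/2$. The covariate distribution and the propensity score are unrestricted apart from overlap. The two models have the same minimax exponent for the treatment coefficient if and only if $b\le a$. Otherwise CRE gains a power of the sample size over every within or first-difference estimator. When the covariate function has smoothness at most one, the CRE exponent is then the harmonic mean $2ab/(a+b)$, against $a$ for FE. The gap vanishes if the covariate distribution is known. One estimator obtains the gain when CRE holds and keeps the FE rate when it fails.

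## 1 Introduction

A researcher who compares two groups of banks around a reform can remove the bank effects or model them through time averages of the regressors. In a balanced linear panel, the two choices give identical slopes (Mundlak, 1978). Double machine learning (DML) has brought both approaches to partially linear panels (Clarke and Polselli, 2026; Fuhr and Papies, 2024).

Habibnia, Maasoumi and Shah (2026) show that an unrestricted nonlinear CRE adjustment reconstructs the treatment and therefore identifies nothing. They propose two restricted nuisance classes: demeaned functions of current covariates, and an additive CRE class. Their Corollary 2 shows that, under rank conditions, both identify the same coefficient. The second class needs an additional assumption on the bank effect. We ask what this assumption buys. In the linear model it buys nothing, and the identification result gives no reason to make it.

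We give three answers. First, we determine exactly when the assumption improves the minimax exponent. It does so when the covariate function is too rough for root-$N$ estimation and the bank-effect function is smoother per dimension. For Lipschitz or rougher covariate functions, we find the improved exponent, which is a harmonic mean. For smoother ones we prove a polynomial improvement but only bracket its size.

Second, we locate the source of the gain. If the distribution of covariate histories is known, the two models have the same rate at every smoothness level. The CRE restriction therefore acts as a substitute for knowledge of that distribution.

Third, we show that the gain is unavailable to any estimator that discards bank levels. It can nevertheless be obtained without giving up the FE rate when the restriction is false.

Our upper bounds build on several established methods. The within estimator is a series estimator (Baltagi and Li, 2002), analysed with many regressors as in Donald and Newey (1994) and Cattaneo, Jansson and Newey (2018). The CRE estimator is minimax linear in the sense of Donoho (1994) and Armstrong and Kolesár (2018). Robins et al. (2008) exploit unusually close pairs in a random design. Aronow and Lopatto (2026), Dobriban et al. (2026) and Hou and Li (2026) correct such pairs by local polynomials. We need this correction for arbitrary covariate laws, and we must control a second unknown function on which the pairs are not matched. Our known-distribution benchmark adapts Robins et al. (2008, 2009).

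The closest lower bounds are those of Aronow and Lopatto (2026), for a constant variance, and Hou and Li (2026), for a conditional treatment effect. Both show that a rough unknown design slows cross-sectional estimation. From the former we take fixed-order moment matching and the reweighting of a prior to cancel a normalising constant. In those problems each observation has one location. Here each bank connects several cells of two different partitions, and the cells of one partition can hold polynomially many banks. We therefore match moments indexed by trees, while making most banks uninformative about the bank effect. The algebra adapts the argument of Erdős, Lovász and Spencer (1979) for the independence of connected subgraph densities. For the limits of tree statistics in network models, see Dan (2026). To our knowledge, the equivalence criterion and the harmonic-mean exponent are new.

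Section 2 defines the models, Section 3 states the rates, and Section 4 gives the estimators. Section 5 discusses what remains open. All proofs are in the Supplement.

## 2 The panel model

There are $N$ banks and a fixed number $T\ge2$ of periods. Bank $i$ has a group indicator $G_i\in\{0,1\}$, outcomes $Y_i=(Y_{i1},\dots,Y_{iT})$ and a history $X_i=(X_{i1},\dots,X_{iT})$, with $X_{it}\in[0,1]^d$. Treatment starts at a common date $t^*\in\{2,\dots,T\}$:
$$P_t=\mathbf 1\{t\ge t^*\},\qquad D_{it}=G_iP_t .$$
Let $\bar X_i\in[0,1]^m$ be the time average of the first $m$ covariates, where $1\le m\le d$. Habibnia, Maasoumi and Shah use $m=d$.

For $s>0$, let $\mathcal H_d(s)$ be the unit Hölder ball on $[0,1]^d$. Its members have all partial derivatives of order at most $\lceil s\rceil-1$ bounded by one. Those of the highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant one.

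**Assumption 1 (Sampling and overlap).** The records $(Y_i,G_i,X_i)$ are i.i.d. For a fixed $\varepsilon\in(0,1/2)$, the propensity $p(X_i)=\Pr(G_i=1\mid X_i)$ lies in $[\varepsilon,1-\varepsilon]$.

**Assumption 2 (Outcome model).** For some function $\alpha$,
$$\mathbb E[Y_{it}\mid G_i,X_i]=\alpha(G_i,X_i)+\lambda_t+\theta D_{it}+g(X_{it}),\tag{1}$$
where $|\theta|\le1$, $|\lambda_t|\le1$ and $g\in\mathcal H_d(s)$. Also, $\operatorname{Var}(Y_{it}\mid G_i,X_i)\le1$.

**Assumption 3 (Additive CRE).** $\alpha(G_i,X_i)=r_{G_i}(\bar X_i)$ for some $r_0,r_1\in\mathcal H_m(\beta)$.

Let $\mathcal P_{\rm FE}$ contain the laws satisfying Assumptions 1 and 2. Let $\mathcal P_{\rm CRE}\subset\mathcal P_{\rm FE}$ contain those that also satisfy Assumption 3. Neither class restricts serial correlation, the law of $X_i$ or the smoothness of $p$. In particular, the propensity convergence rates usually assumed in DML are not available.

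The minimax risk of a class is
$$R_N(\mathcal P)=\inf_{\widehat\theta}\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}|\widehat\theta-\theta|.$$
Its behaviour depends on
$$a=\frac sd,\qquad b=\min\Big\{\frac\beta m,\frac12\Big\},\qquad \underline a=\frac{\min\{s,1\}}d .$$
All bounds are for sufficiently large $N$. The positive constants $c$ and $C$ may depend on the fixed model parameters, and on $\eta$ where it appears. They do not depend on $N$ or $\mathbb P$.

## 3 Precision under fixed effects and correlated random effects

### 3.1 Minimax rates

**Theorem 1 (The value of the CRE restriction).** If $a\ge1/2$, both minimax risks are of order $N^{-1/2}$. Suppose $a<1/2$, and let $\eta>0$.

*(i) Equal exponents.* We have
$$cN^{-a-\eta}\le R_N(\mathcal P_{\rm FE})\le CN^{-a}.$$
If $b\le a$, the same bounds hold for $R_N(\mathcal P_{\rm CRE})$.

*(ii) A polynomial gain.* If $b>a$, then
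$$cN^{-2ab/(a+b)-\eta}\le R_N(\mathcal P_{\rm CRE})\le CN^{-\rho},\qquad 
\rho=a+\frac{\underline a\,(b-a)}{\underline a+b}>a.\tag{2}$$

*(iii) The harmonic mean.* Consequently, if $s\le1$,
$$\lim_{N\to\infty}\frac{-\log R_N(\mathcal P_{\rm CRE})}{\log N}=\max\Big\{a,\frac{2ab}{a+b}\Big\}.$$

**Corollary 1 (Mundlak equivalence in rates).** For all $s,\beta>0$, the ratio $\log R_N(\mathcal P_{\rm CRE})/\log R_N(\mathcal P_{\rm FE})$ tends to one if and only if $b\le a$.

Call an estimator *level-free* if it is unchanged when a bank-specific constant is added to each bank's outcomes. Every procedure that uses the outcomes only after demeaning or differencing is level-free, whatever learner it employs.

**Corollary 2 (The cost of discarding levels).** Let $a<1/2$ and $\eta>0$. Every level-free estimator has maximal risk at least $cN^{-a-\eta}$, even over the submodel $\alpha\equiv0$.

### 3.2 Why a harmonic mean appears

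An informal count explains the exponent. At accuracy $\delta$, the function $g$ behaves like $K_g=\delta^{-1/a}$ free constants, one for each cell of a partition. The bank-effect function behaves like $K_r=\delta^{-1/b}$ constants when $b<1/2$.

If no other bank visits the covariate cells of a given bank, then $g$ can absorb that bank's treatment effect. About $N^2/K_g$ banks do share a covariate cell. When this number is well below $K_r$, the graph joining these banks to their cells is a forest. On a forest, any array of outcomes can be written as $g+r$, so a change of order $\delta$ in $\theta$ can again be absorbed. The transition occurs at $K_gK_r=N^2$, which gives $\delta=N^{-2ab/(a+b)}$. Under FE each bank has its own effect, so $K_r$ is replaced by $N$ and $\delta=N^{-a}$.

This count does not prove a lower bound, because it chooses $g$ and $r$ after seeing the sample. The main work is to construct populations, fixed before sampling, that have the same effect.

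**Proposition 1 (Lower bound).** Suppose $a<1/2$ and $\beta/m\le1/2$, and put $b_*=\max\{a,b\}$. For every $\eta>0$,
$$R_N(\mathcal P_{\rm CRE})\ge cN^{-2ab_*/(a+b_*)-\eta}.$$
The bound remains valid if $r_0=r_1$, the errors are independent standard normal, $X_i$ has a density bounded by two, and $p$ lies in any fixed neighbourhood of $1/2$.

### 3.3 A known covariate distribution

Let $R_N^\circ(\mathcal P)$ be the largest minimax risk among the submodels of $\mathcal P$ in which the law of $X_i$ is fixed and known.

**Proposition 2 (Equivalence under a known distribution).** For all $s,\beta>0$, both $R_N^\circ(\mathcal P_{\rm FE})$ and $R_N^\circ(\mathcal P_{\rm CRE})$ are of order
$$N^{-\min\{1/2,\ 2a/(1+2a)\}}.$$

The exponent $2a/(1+2a)$ is the harmonic mean of $a$ and $1/2$. Thus, for $s\le1$ and $a<1/2$, the CRE restriction fully replaces knowledge of the covariate distribution exactly when $\beta\ge m/2$. Table 1 evaluates the exponents for six controls, the number in the banking application of Habibnia, Maasoumi and Shah.

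**Table 1. Minimax exponents for a Lipschitz covariate function and $d=m=6$**

| Bank effect | Unknown covariate law | Known covariate law |
|---|---|---|
| Unrestricted | $1/6$ | $1/4$ |
| CRE, $\beta\le1$ | $1/6$ | $1/4$ |
| CRE, $\beta=2$ | $2/9$ | $1/4$ |
| CRE, $\beta\ge3$ | $1/4$ | $1/4$ |

## 4 Estimation

Let $Q$ be the number of monomials in $d$ variables of degree less than $s$. Every estimator below is truncated to $[-1,1]$, and a ratio with zero denominator is set to zero.

### 4.1 A level-free estimator

Partition $[0,1]^d$ into $K$ congruent cubes. Let $\mathcal V_K$ be the space spanned by the constants and the functions $f(x_T)-f(x_1)$, where $f$ is a polynomial of degree less than $s$ on each cube. Choose $K$ of order $N$ with $QK+1\le N/2$.

Let $M$ be the $N\times N$ matrix that forms least-squares residuals on $\mathcal V_K$ at $X_1,\dots,X_N$. With $\Delta Y_i=Y_{iT}-Y_{i1}$, set
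$$\widehat\theta_{\rm FE}=\frac{G'M\Delta Y}{G'MG}.$$

**Proposition 3 (Series adjustment).** There is a constant $C_0$ such that, uniformly over $\mathcal P_{\rm FE}$,
$$\mathbb E\big(|\widehat\theta_{\rm FE}-\theta|-C_0N^{-a}\big)_+\le CN^{-1/2}.$$

### 4.2 An estimator in levels

Let $\Theta$ be the set of all $(\theta,\lambda,g,r_0,r_1)$ allowed by Assumptions 2 and 3. For a point of $\Theta$, let $\mu\in\mathbb R^{NT}$ collect the means (1) at the observed groups and histories. Define
$$\widehat w=\arg\min_{w\in\mathbb R^{NT}}\Big\{\sup_\Theta(\theta-w'\mu)^2+\|w\|^2\Big\},\qquad \widehat\theta_{\rm CRE}=\widehat w'Y.\tag{3}$$
The criterion is strongly convex in $w$ and continuous in the design, so $\widehat w$ is unique and measurable. No propensity or density is estimated.

**Proposition 4 (Upper bound under CRE).** If $b>a$, then $\mathbb E|\widehat\theta_{\rm CRE}-\theta|\le CN^{-\rho}$ uniformly over $\mathcal P_{\rm CRE}$, with $\rho$ as in (2).

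### 4.3 Protection against a false restriction

Let $\widetilde\theta$ be the point nearest to $\widehat\theta_{\rm CRE}$ in the interval $\widehat\theta_{\rm FE}\pm C_0N^{-a}$.

**Corollary 3 (Both rates at once).** If $b>a$, the risk of $\widetilde\theta$ is at most $CN^{-\rho}$ over $\mathcal P_{\rm CRE}$ and at most $CN^{-a}$ over $\mathcal P_{\rm FE}$.

## 5 Conclusion

The restricted within class and the additive CRE class identify the same coefficient, but they need not permit the same precision. Mundlak's equivalence extends to minimax exponents exactly when $b\le a$. In the remaining cases, the levels of the outcomes carry information that no level-free procedure recovers.

Three limits should be noted. For $s>1$ and $b>a$, the exponents in (2) differ, and we do not determine the true one. Proposition 1 leaves factors of order $N^{o(1)}$ unresolved, and its covariate densities vanish on a set of small positive volume. Finally, the results concern worst-case rates at known smoothness. They do not rank estimators in a particular sample of banks.

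---

# Supplementary material

## S1 Proofs of the upper bounds

We use two published results.

**Entropy.** For $0<u\le1$, the ball $\mathcal H_m(\beta)$ has a $u$-net in the supremum norm with at most $\exp(Cu^{-m/\beta})$ elements (van der Vaart and Wellner, 1996, Theorem 2.7.1).

**Sign patterns.** Any $n\ge1$ real polynomials on $\mathbb R^d$ realise at most $Cn^d$ sign vectors in $\{-,0,+\}^n$. The constant depends only on $d$ and a bound on the degrees (Warren, 1968; Pollack and Roy, 1993).

### S1.1 Proof of Proposition 3

Condition on the histories and write $G=p+U$, where $p$ is the vector of propensities. Since $\operatorname{tr}M\ge N/2$, the conditional mean of $G'MG$ is at least $\varepsilon(1-\varepsilon)N/2$. The coordinates of $U$ are independent, centred and bounded. Hence the conditional variance of
$$G'MG=p'Mp+2p'MU+U'MU$$
is at most $C(\|Mp\|^2+\operatorname{tr}M^2)\le CN$. By Chebyshev's inequality, $G'MG\ge cN$ except with probability $C/N$.

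By Taylor's theorem, $\lambda_T-\lambda_1+g(x_T)-g(x_1)$ is uniformly within $CK^{-a}$ of an element of $\mathcal V_K$. Now condition on the groups as well, and suppose $G'MG\ge cN$. By Cauchy–Schwarz, the absolute bias of the untruncated estimator is at most
$$\frac{C\sqrt N\,K^{-a}}{\|MG\|}\le C_0N^{-a}.$$
Its variance is at most $4/G'MG\le C/N$. Truncation cannot increase the error, and it bounds the error by two on the exceptional event. ∎

### S1.2 Corrected pairs under an arbitrary distribution

Let $\Phi(z)\in\mathbb R^Q$ list the monomials of degree less than $s$.

**Lemma S1.** Let $z_1,\dots,z_{Q+2}$ be i.i.d. from any law $\nu$ on $[0,1]^d$, and let $0<\tau\le1$. With probability at least $c\tau^d$, we have $\|z_{Q+1}-z_{Q+2}\|_\infty\le\tau$ and
$$\Phi(z_{Q+1})-\Phi(z_{Q+2})+\sum_{j=1}^Qh_j\Phi(z_j)=0\quad\text{for some }h_1,\dots,h_Q\in[-\tau,\tau].$$
The constant depends only on $s$ and $d$.

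*Proof.* Let $S$ be the set of $z\in[0,1]^d$ such that $\Phi(z)$ is a combination of $\Phi(z_1),\dots,\Phi(z_Q)$ with coefficients in $[-1,1]$. Any $Q+1$ vectors in $\mathbb R^Q$ satisfy a linear relation. Dividing by its largest coefficient expresses one of the vectors through the others with coefficients in $[-1,1]$. Exchangeability therefore gives $\mathbb E\,\nu(S)\ge1/(Q+1)$.

Fix $z_1,\dots,z_Q$. From their feature vectors, choose a basis of their span with maximal volume. By Cramer's rule, each $\Phi(z_j)$ has coordinates in $[-1,1]$ in this basis. Hence $\Phi(z)$ has coordinates in $[-Q,Q]$ for $z\in S$. Extend the coordinate functionals linearly to $\mathbb R^Q$. The coordinates then become at most $Q$ polynomials $f_j(z)$ of degree less than $s$.

Partition $S$ by the integer parts of all $f_j(z)/\tau$ and of all components of $z/\tau$. These integers are determined by the signs of at most $C/\tau$ polynomials of bounded degree. There are therefore at most $C\tau^{-d}$ parts.

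Two points in the same part satisfy the conclusion. By Cauchy–Schwarz, $z_{Q+1}$ and $z_{Q+2}$ fall in the same part with conditional probability at least $\nu(S)^2\tau^d/C$. Jensen's inequality completes the proof. ∎

### S1.3 Proof of Proposition 4

Put $\delta=AN^{-\rho}$, where $A$ is a large constant, and define $\tau$ by $N\tau^d=N^{\rho/b}$. The definition of $\rho$ gives $\rho<b$, so $\tau\le1$. It also gives
$$N^{-a}\tau^{\min\{s,1\}}=N^{-a+\underline a(\rho/b-1)}=N^{-\rho}.\tag{S1}$$
We show that, with high probability, every point of $\Theta$ with $\theta=\delta$ has $\|\mu\|>1$. The constants in Steps 1 and 2 do not depend on $A$.

*Step 1: a fixed bank-effect function.* Fix $\tilde r_0,\tilde r_1\in\mathcal H_m(\beta)$. Since $P_1=0$ and $P_T=1$, every history satisfies
$$|\delta P_t+\tilde r_1(\bar x)-\tilde r_0(\bar x)|\ge\delta/2\tag{S2}$$
for $t=1$ or for $t=T$. Fix a date $t$ at which (S2) has probability at least $1/2$. Except with probability $e^{-N/8}$, at least $N/4$ banks satisfy (S2).

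Partition $[0,1]^d$ into $K$ congruent cubes, with $K$ of order $N$ and $(Q+2)K\le N/8$. Condition on which banks satisfy (S2) and on the cube containing each $X_{it}$. Among the banks satisfying (S2), we can form at least $N/\{8(Q+2)\}$ disjoint blocks of $Q+2$ banks in a common cube. Conditionally, the blocks are independent and the members of each block are i.i.d.

Apply Lemma S1 to the rescaled values of $X_{it}$ in a block. With probability at least $c\tau^d$, it gives a contrast $h=(h_1,\dots,h_Q,1,-1)$ that annihilates all polynomials of degree less than $s$. Take the contrast of least norm, so that it depends only on the covariates. In particular, $\sum_ih_i=0$.

On the rescaled cube, the Taylor remainder of any $g\in\mathcal H_d(s)$ is bounded by $CN^{-a}$. It is also Hölder continuous with exponent $\min\{s,1\}$ and constant $CN^{-a}$. By (S1), for large $A$,
$$\sup_{g\in\mathcal H_d(s)}\Big|\sum_ih_ig(X_{it})\Big|\le CN^{-\rho}\le\delta/16.\tag{S3}$$

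Next consider
$$\Gamma=\sum_ih_i\{\delta G_iP_t+\tilde r_{G_i}(\bar X_i)\}.$$
By (S2), switching the group of the bank with coefficient $1$ changes $\Gamma$ by at least $\delta/2$. Given all histories and the other groups, overlap implies that $|\Gamma|\ge\delta/4$ with probability at least $\varepsilon$.

Call a block *successful* if it has such a contrast and $|\Gamma|\ge\delta/4$. By Chernoff's inequality, there is $c_1>0$ such that at least $c_1N\tau^d$ blocks are successful, except with total probability $2\exp(-c_1N\tau^d)$.

*Step 2: all bank-effect functions.* Take a net of pairs $(\tilde r_0,\tilde r_1)$ with radius $\delta/\{16(Q+2)\}$. The logarithm of its size is at most
$$C\delta^{-m/\beta}\le C\delta^{-1/b}=CA^{-1/b}N\tau^d.$$
For large $A$, the conclusion of Step 1 therefore holds at every net point, except with probability $2\exp(-c_1N^{\rho/b}/2)$.

On this event, take any point of $\Theta$ with $\theta=\delta$, and the net point nearest to its $(r_0,r_1)$. In each successful block, $\lambda_t$ cancels. The function $g$ and the net error each contribute at most $\delta/16$. Thus $|\sum_ih_i\mu_{it}|\ge\delta/8$. The blocks are disjoint and $\|h\|^2\le Q+2$, so
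$$\|\mu\|^2\ge\frac{c_1N\tau^d\delta^2}{64(Q+2)}=cA^2N^{\rho/b-2\rho}>1 .$$
The last inequality holds for large $A$ because $b\le1/2$.

*Step 3: duality.* The set $\{(\theta,\mu+z):\|z\|\le1\}$, with the parameters ranging over $\Theta$, is compact, convex and symmetric. On the event of Step 2, it does not contain $(\delta,0)$. Strict separation gives $(w_0,w)$ such that $w_0\theta-w'(\mu+z)<w_0\delta$ throughout the set.

Evaluation at the origin shows that $w_0>0$, so we may take $w_0=1$. Maximising over $z$ and using symmetry yields
$$\sup_\Theta|\theta-w'\mu|+\|w\|\le\delta .$$
The minimum in (3) is therefore at most $\delta^2$. Given the design, $\operatorname{Var}(\widehat w'Y)\le T\|\widehat w\|^2$, so the conditional mean squared error is at most $T\delta^2$. The exceptional event contributes $o(N^{-\rho})$ to the risk. ∎

## S2 Matching moments on trees

This section constructs two finite models with different treatment coefficients. They agree on every small tree of banks, and an isolated bank reveals nothing about its bank effect.

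### S2.1 Definitions and statement

Fix integers $L\ge2$ and $J\ge1$. A *labelled tree* has three kinds of vertices: banks, covariate cells and mean cells. Each bank $i$ is adjacent to one mean cell $u_{i0}$ and to $T$ distinct covariate cells $u_{i1},\dots,u_{iT}$, in a specified order. There are no other edges. Bank $i$ carries a group $G_i$ and a multi-index $j_i\in\mathbb N_0^T$ with $|j_i|\le J$. A tree with $n$ banks has $nT+1$ cells.

A *cluster* is a maximal set of banks connected through covariate cells alone. Let $\mathcal F$ be the finite set of isomorphism classes of labelled trees that have between $2$ and $L$ banks and no cluster of size one.

Let $\Xi$ and $\Psi$ be finite sets of *types* for covariate cells and mean cells, respectively. Each type has a real value $v(\cdot)$. For $\xi\in\Xi^T$, write $v(\xi)=(v(\xi_t))_{t\le T}$. With $P=(P_1,\dots,P_T)'$, define
$$\mu^\vartheta(\xi,\psi,G)=v(\xi)+v(\psi)\mathbf 1+\vartheta GP\in\mathbb R^T .$$

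A *kernel* is a real function $k$ on $\Xi^T\times\Psi\times\{0,1\}$. For $F\in\mathcal F$, put
$$H_F^\vartheta(k)=\sum_\chi\prod_{i}k(\chi_i,G_i)\,\mu^\vartheta(\chi_i,G_i)^{j_i}.\tag{S4}$$
The sum runs over all assignments $\chi$ of types to the cells of $F$. The product runs over its banks, and $\chi_i\in\Xi^T\times\Psi$ lists the types adjacent to bank $i$. Below, $\mathbb E_\xi$ is the uniform average over $\Xi^T$.

**Lemma S2.** For every $\gamma\in(0,1)$ there exist type sets, values, coefficients $\vartheta_0=0<\vartheta_1$ and kernels $k_0,k_1$ with entries in $[1-\gamma,1+\gamma]$ that have the following properties.

(a) For $\sigma\in\{0,1\}$, every $(\psi,G)$ and every polynomial $f$ on $\mathbb R^T$ of degree at most $J$,
$$\mathbb E_\xi\big[k_\sigma(\xi,\psi,G)\,f(\mu^{\vartheta_\sigma}(\xi,\psi,G))\big]=\mathbb E_\xi f(v(\xi)).$$

(b) $H_F^{\vartheta_0}(k_0)=H_F^{\vartheta_1}(k_1)$ for every $F\in\mathcal F$.

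### S2.2 Proof of Lemma S2

Write $H_F=H_F^0$ and $H=(H_F)_{F\in\mathcal F}$. Each $H_F$ is a homogeneous polynomial in $k$, whose degree is the number of banks in $F$. We find a positive kernel at which $H$ can be moved in every direction without disturbing (a). Kernels in Steps 1–3 may have either sign.

*Step 1: the polynomials $H_F$ are linearly independent.* Let each type set contain $LT+1$ types of each value in $\{0,1,\dots,LJ\}$. Suppose that $\sum_Fc_FH_F\equiv0$.

Take a member of $\mathcal F$ with $n$ banks, erase its multi-indices, and call the result $S$. Give the cells of $S$ distinct types, with arbitrary values from the grid. Let $k$ equal a variable $z_i$ at the types and group of bank $i$ of $S$, and zero elsewhere.

Consider the coefficient of $z_1\cdots z_n$ in $H_F(k)$. An assignment contributes only if it maps the banks of $F$ bijectively to those of $S$, preserving groups and the order of adjacent cells. It then maps the cells of $F$ onto those of $S$. Both trees have $nT+1$ cells, so the map is an isomorphism once multi-indices are ignored.

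The coefficient is therefore a sum, over these isomorphisms, of monomials in the quantities
$$\mu_{it}=v(u_{it})+v(u_{i0}),\qquad i\le n,\ t\le T,\tag{S5}$$
where $v(u)$ is the value given to cell $u$ of $S$. A monomial specifies multi-indices on $S$, and so determines the class $F$. Different classes thus contribute disjoint sets of monomials.

The combination of these monomials with weights $c_F$ vanishes for all cell values in the grid. Its degree is at most $LJ$, so it vanishes for all real cell values.

The map (S5) from cell values to $\mathbb R^{nT}$ is onto. To see this, root $S$ at a cell, give the root any value, and visit the banks outwards. Each bank has exactly one cell whose value is already fixed. Its $T$ equations can be solved for its other $T$ cells.

The combination is consequently the zero polynomial in $(\mu_{it})$. Hence $c_F=0$ for every $F$ of shape $S$. Since $S$ was arbitrary, all $c_F$ vanish.

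*Step 2: a point of full rank.* The vectors of partial derivatives of $H$, taken at all kernels and with respect to all entries, span $\mathbb R^{\mathcal F}$. Otherwise a nontrivial combination of the $H_F$ would be constant. It would equal its value zero at $k=0$, contrary to Step 1.

Choose $|\mathcal F|$ kernels, and one entry for each, whose derivative vectors form a basis. Replace both type sets by $|\mathcal F|$ disjoint copies. Consider kernels that vanish unless all $T+1$ types belong to the same copy. Since each $F$ is connected, $H_F$ of such a kernel is the sum of its values on the copies. Place the chosen kernels on separate copies. This gives a kernel $k'$ at which the derivative of $H$ is onto.

*Step 3: full rank within centred directions.* Replace $\Xi$ by $\Xi\times\{1,2,3\}$, with values inherited from the first coordinate. Leave $\Psi$ unchanged.

Extend any old kernel $k$ to a kernel $Ek$ as follows. If all $T$ covariate types have second coordinate $1$, use $2k$. If they all have second coordinate $2$, or all have second coordinate $3$, use $-k$. Otherwise use zero. Since $2-1-1=0$, the extension lies in the linear space
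$$\mathcal K=\big\{k:\ \mathbb E_\xi[k(\xi,\psi,G)f(v(\xi))]=0\ \text{ for all }\psi,G\text{ and }\deg f\le J\big\}.$$

In a nonzero term of (S4), the second coordinate is constant on each cluster and can be chosen freely across clusters. Hence
$$H_F(Ek)=H_F(k)\prod_{\text{clusters }\mathcal C}\big\{2^{|\mathcal C|}+2(-1)^{|\mathcal C|}\big\}.$$
Every factor is positive because $|\mathcal C|\ge2$. At $k^*=Ek'$, the derivative of $H$ restricted to $\mathcal K$ is therefore onto. Fix $|\mathcal F|$ directions in $\mathcal K$ on whose span it is invertible.

*Step 4: a positive point of full rank.* For $y\in\mathbb R^T$, there is a unique polynomial $B(\xi;y)$ in $v(\xi)$, of degree at most $J$, such that
$$\mathbb E_\xi[B(\xi;y)f(v(\xi))]=\mathbb E_\xi f(v(\xi)-y)\quad\text{whenever }\deg f\le J.$$
Indeed, $v$ takes more than $J$ values on $\Xi$, so the Gram matrix of the monomials is nonsingular. The solution is polynomial in $y$, and $B(\xi;0)=1$. Define
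$$B_\vartheta(\xi,\psi,G)=B\big(\xi;\,v(\psi)\mathbf 1+\vartheta GP\big).$$
Apply the defining equation to $f(\cdot+y)$. It shows that every kernel in $B_\vartheta+\mathcal K$ satisfies the identity in (a) at coefficient $\vartheta$.

Now multiply all values on $\Psi$ by a scalar $\kappa$. This changes neither $\mathcal K$ nor $B(\cdot\,;\cdot)$. Let $\mathcal D(\kappa,k)$ be the determinant of the derivative of $H$ at $k$ in the fixed directions. It is polynomial in $(\kappa,k)$ and homogeneous in $k$, and $\mathcal D(1,k^*)\ne0$.

Thus $\mathcal D(\kappa,k^*)\ne0$ for all but finitely many $\kappa$. Choose such a $\kappa>0$, small enough that $B_0$, formed with the rescaled values, satisfies $\|B_0-1\|_\infty<\gamma/3$.

By homogeneity, the polynomial $z\mapsto\mathcal D(\kappa,B_0+zk^*)$ has leading coefficient $\mathcal D(\kappa,k^*)\ne0$. Choose $z$ that is not a root and satisfies $\|zk^*\|_\infty<\gamma/3$. Set $k_0=B_0+zk^*$.

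*Step 5: moving the coefficient.* Consider the polynomial map
$$(\vartheta,k)\longmapsto\big(H_F^\vartheta(B_\vartheta+k)\big)_{F\in\mathcal F},\qquad (\vartheta,k)\in\mathbb R\times\mathcal K .$$
Its derivative in $k$ is onto at $(0,zk^*)$. The implicit function theorem gives a continuous path $k(\vartheta)\in\mathcal K$, with $k(0)=zk^*$, along which the map is constant. Take $\vartheta_1>0$ sufficiently small and put $k_1=B_{\vartheta_1}+k(\vartheta_1)$. Both kernels lie within $\gamma$ of one, and they satisfy (a) and (b). ∎

## S3 Proof of Proposition 1

Partition $[0,1]^d$ into $K_g$ congruent *covariate cells* and $[0,1]^m$ into $K_r$ congruent *mean cells*, all of them cubes, where
$$K_g\asymp N^{2b_*/(a+b_*)+\eta},\qquad K_r\asymp N^{2a/(a+b_*)},\qquad K_r\le N\le K_g .$$
Then $K_g\ge cN^{1+\eta}$ and $K_gK_r\ge cN^{2+\eta}$. Fix integers $L\ge\max\{2,2/\eta\}$ and $J\ge1/a$.

### S3.1 The graph formed by the sample

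Bank $i$ visits the covariate cells of $X_{i1},\dots,X_{iT}$ and the mean cell of $\bar X_i$. Call a bank *linked* if another bank visits one of its covariate cells. Join each linked bank to the cells it visits.

Let $\mathcal E$ be the event that no bank visits a covariate cell twice and that this graph is a forest with at most $L$ banks in each component.

**Lemma S3.** $\Pr(\mathcal E)\to1$ uniformly over laws of $X_i$ with density at most two.

*Proof.* Since $T\ge2$, any two of $X_{i1},\dots,X_{iT},\bar X_i$ have a bounded joint density. One specified visit therefore falls in a specified cell with probability at most $C/K_g$ or $C/K_r$, according to its kind. For two different visits of one bank, the product of these bounds applies. In particular, some bank repeats a covariate cell with probability at most $CN/K_g\to0$.

Call a set of banks *closed* if it is connected through shared cells and each member shares a covariate cell with another member. The banks of each component form a closed set.

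A closed set of $n$ banks splits into $\ell\le n/2$ clusters. Order its members cluster by cluster, so that each member after the first revisits a cell of an earlier member. The $\ell-1$ members that open a new cluster revisit a mean cell. The other $n-\ell$ members revisit a covariate cell.

There are boundedly many such patterns for fixed $n$. By independence across banks, the expected number of closed sets of size $n$ is at most
$$C_nN\max_{\ell\le n/2}\Big(\frac N{K_g}\Big)^{n-\ell}\Big(\frac N{K_r}\Big)^{\ell-1}
\le C_nK_r\Big(\frac{N^2}{K_gK_r}\Big)^{n/2}\le C_n'K_rN^{-\eta n/2}.\tag{S6}$$

A component with more than $L$ banks contains a closed set of size $L+1$ or $L+2$. To find one, start with two banks that share a covariate cell. Repeatedly add a neighbouring bank and, if needed, one of its covariate-cell partners. For these two sizes, (S6) tends to zero because $K_r\le N$ and $L\ge2/\eta$.

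Finally, suppose a closed set of size $n\le L$ contains a cycle. In the ordering above, some member must then make a second visit to the cells of earlier members. This extra coincidence multiplies (S6) by at most $C/K_r$. The resulting bound $CN^{-\eta n/2}$ tends to zero. ∎

### S3.2 Two families of populations

Fix $0<\gamma\le\min\{1/5,1-2\varepsilon\}$ and apply Lemma S2.

In each cell $u$, place a rescaled copy $\phi_u$ of a smooth bump. It is supported in the interior of the cell and equals one on a concentric subcube. Let $\Omega$ be the set of histories whose $T+1$ visits all fall in these subcubes. Choose the relative size of the subcubes close enough to one that $\Omega$ has volume at least $1-\gamma$. Let $\nu$ be the uniform law on $\Omega\times\{0,1\}$.

Let $\omega$ assign a type to every cell. Put $\delta=c_2K_g^{-a}$, $\lambda=0$ and
$$g=\delta\sum_{\text{covariate cells}}v(\omega_u)\phi_u,\qquad r_0=r_1=\delta\sum_{\text{mean cells}}v(\omega_u)\phi_u .$$
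The bumps in each sum have disjoint supports. Moreover, $K_g^{-a}\le CK_r^{-b_*}\le CK_r^{-\beta/m}$, since $\beta/m=b\le b_*$. For small $c_2$, it follows that $g\in\mathcal H_d(s)$ and $r_0\in\mathcal H_m(\beta)$.

Write $\omega(x)\in\Xi^T\times\Psi$ for the types visited by history $x$. For $\sigma\in\{0,1\}$, define a law $\mathbb P_{\sigma,\omega}$ as follows. The pair $(X,G)$ has $\nu$-density $k_\sigma(\omega(x),G)/Z_\sigma(\omega)$, where $Z_\sigma(\omega)$ is the normalising constant. The outcomes satisfy
$$Y\mid X,G\ \sim\ N\big(\delta\mu^{\vartheta_\sigma}(\omega(X),G),\,I_T\big).$$

On $\Omega$, this mean has the form (1) with $\theta=\delta\vartheta_\sigma$. The propensity lies within $\gamma/2$ of $1/2$. The density of $X$ is at most $(1+\gamma)/(1-\gamma)^2\le2$. Every $\mathbb P_{\sigma,\omega}$ therefore belongs to $\mathcal P_{\rm CRE}$. For small $\gamma$, it also satisfies the further restrictions in the proposition.

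### S3.3 Comparison of the mixtures

Under hypothesis $\sigma$, give $\omega$ prior probability proportional to $Z_\sigma(\omega)^N$. Let $\mathbb E_\omega$ denote averaging over independent uniform types, and put $\Lambda(u,y)=\exp(u'y-\|u\|^2/2)$. Relative to $\{\nu\otimes N(0,I_T)\}^{\otimes N}$, the sample has mixture density
$$\bar p_\sigma=A_\sigma\,\mathbb E_\omega\prod_{i=1}^Nk_\sigma(\omega(X_i),G_i)\,\Lambda\big(\delta\mu^{\vartheta_\sigma}(\omega(X_i),G_i),Y_i\big),\tag{S7}$$
where $A_\sigma=1/\mathbb E_\omega[Z_\sigma(\omega)^N]$.

Let $\Lambda_J$ be the Taylor polynomial of $\Lambda$ in $u$ of degree $J$ at zero. All derivatives of the Gaussian density are integrable. Replacing $\Lambda$ by $\Lambda_J$ therefore changes the density of one record by at most $C\delta^{J+1}$ in $L^1$, uniformly in $\omega$.

Let $A_\sigma f_\sigma$ denote (S7) after this replacement. Expanding the product and averaging over the prior gives
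$$\|\bar p_\sigma-A_\sigma f_\sigma\|_1\le(1+C\delta^{J+1})^N-1\to0,\tag{S8}$$
because $J\ge1/a$.

We claim that $f_0=f_1$ on $\mathcal E$. Consider first an unlinked bank. The types of its $T$ distinct covariate cells occur in no other factor, so we can average over them first. By Lemma S2(a), the result is $\mathbb E_\xi\Lambda_J(\delta v(\xi),Y_i)$. This depends on neither $\sigma$ nor the type of the bank's mean cell.

Only the linked banks remain. Their components use disjoint cells, so the expectation factors over components. In each component, expand the polynomials $\Lambda_J$. The result is a linear combination of the quantities $H_F^{\vartheta_\sigma}(k_\sigma)$, $F\in\mathcal F$, with coefficients that do not depend on $\sigma$. Lemma S2(b) proves the claim.

By Lemma S3 and (S8), $A_\sigma\int_{\mathcal E}f_0\to1$ for both values of $\sigma$. Hence $A_1/A_0\to1$, and
$$\|\bar p_0-\bar p_1\|_1\le\Big|1-\frac{A_1}{A_0}\Big|\,\|A_0f_0\|_1+o(1)\to0 .$$

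The coefficients under the two mixtures differ by $\delta\vartheta_1$. For any estimator, the two average risks sum to at least $\delta\vartheta_1\int\min(\bar p_0,\bar p_1)$. Therefore
$$R_N(\mathcal P_{\rm CRE})\ge c\delta\ge cN^{-2ab_*/(a+b_*)-a\eta}.$$
Since $a<1$, this proves the proposition. ∎

## S4 Proof of Proposition 2

### S4.1 Upper bound under fixed effects

Proposition 3 covers $a\ge1/2$. For $a<1/2$, take $K\asymp N^{2/(1+2a)}$. Let $\Pi$ be the orthogonal projection onto $\mathcal V_K$ under the known law of $X$, and let $\Pi(x,x')$ be its kernel. For a bank-level variable $V$, define
$$S(V)=\frac1N\sum_iG_iV_i-\frac1{N(N-1)}\sum_{i\ne j}G_i\,\Pi(X_i,X_j)\,V_j .$$
Its mean is $\mathbb E[\{G-(\Pi p)(X)\}V]$. Since $p-\Pi p$ is orthogonal to $\mathcal V_K$,
$$\mathbb ES(G)\ge\varepsilon(1-\varepsilon),\qquad|\mathbb ES(\Delta Y-\theta G)|\le CK^{-a}.$$

For both choices of $V$, we have $\mathbb E[V^2\mid X]\le C$. The first-order projections of the U-statistic have bounded second moments because $\Pi$ is a contraction. Its kernel has second moment at most $C\,\mathbb E[\Pi(X_1,X_2)^2]\le C(QK+1)$. Hoeffding's variance formula gives
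$$\operatorname{Var}S(V)\le C(N^{-1}+KN^{-2})\le CK^{-2a}.$$

Thus $S(G)\ge\varepsilon(1-\varepsilon)/2$ except with probability $CK^{-2a}$. The error of the ratio $S(\Delta Y)/S(G)$ is $S(\Delta Y-\theta G)/S(G)$. After truncation, its risk is at most $CK^{-a}$.

### S4.2 Lower bound without bank effects

Set $X_{it}=0$ and $Y_{it}=0$ for $t<t^*$. For $t\ge t^*$, set $X_{it}=X_i^+$ and $Y_{it}=Y_i^+\in\{-1,1\}$, where $X_i^+$ is uniform on the centres of a partition into $K$ congruent cubes. Give the cubes independent uniform signs $\xi_u$.

Write $\widetilde G=2G-1$ and $\bar\varepsilon=1-2\varepsilon$. In cube $u$, let
$$\mathbb E[\widetilde G\mid X^+]=\bar\varepsilon\xi_u,\qquad \mathbb E[Y^+\mid G,X^+]=\delta(\widetilde G-\xi_u/\bar\varepsilon).$$
This is model (1) with $\alpha=0$, $\theta=2\delta$, $\lambda_t=-\delta P_t$ and $g=-(\delta/\bar\varepsilon)\sum_u\xi_u\phi_u$. It lies in $\mathcal P_{\rm CRE}$ if $\delta\le cK^{-a}$. We compare its mixture over signs with the corresponding mixture at $\delta=0$. The two have the same covariate law.

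Given the covariates, different cubes are independent. In a cube with one bank, the probability of $(\widetilde G,Y^+)$ is
$$\tfrac14\,\mathbb E_\xi\big[(1+\bar\varepsilon\xi\widetilde G)\{1+\delta Y^+(\widetilde G-\xi/\bar\varepsilon)\}\big]=\tfrac14,$$
whatever the value of $\delta$. In a cube with $n\ge2$ banks, convexity bounds the Kullback–Leibler divergence by $Cn\delta^2$. The total divergence is therefore at most $C\delta^2\min\{N,N^2/K\}$.

For $a<1/2$, take $K\asymp N^{2/(1+2a)}$ and $\delta=cK^{-a}$. For $a\ge1/2$, take $K=1$ and $\delta=cN^{-1/2}$. With $c$ small, Pinsker's inequality bounds the total variation distance by $1/2$. The last step of Section S3.3 then gives a risk of at least a constant times $\delta$. Since $\mathcal P_{\rm CRE}\subset\mathcal P_{\rm FE}$, the two bounds prove the proposition. ∎

## S5 Proofs of Theorem 1 and the corollaries

**Theorem 1.** The upper bounds follow from Propositions 3 and 4 and the inclusion $\mathcal P_{\rm CRE}\subset\mathcal P_{\rm FE}$.

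For the lower bounds, note that $R_N\ge R_N^\circ$. Proposition 2 therefore covers $a\ge1/2$. It also covers the CRE model when $a<1/2$ and $\beta/m\ge1/2$, because then $2ab/(a+b)=2a/(1+2a)$. Proposition 1 covers the remaining CRE cases. The class $\mathcal P_{\rm FE}$ contains the CRE class with $(m,\beta)=(d,s)$, so Proposition 1 also gives the FE lower bound.

For $s\le1$ we have $\underline a=a$, so $\rho=2ab/(a+b)$. Letting $\eta\downarrow0$ proves part (iii). ∎

**Corollary 1.** If $b\le a$, both exponents equal $\min\{a,1/2\}$. If $b>a$, the lower limit of the ratio is at least $\rho/a>1$. ∎

**Corollary 2.** Subtracting $\alpha(G_i,X_i)$ from the outcomes of bank $i$ maps any law in $\mathcal P_{\rm FE}$ to one with $\alpha\equiv0$. This changes neither $\theta$ nor a level-free estimator. The maximal risk of that estimator over the submodel is therefore at least $R_N(\mathcal P_{\rm FE})$. ∎

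**Corollary 3.** By construction, $|\widetilde\theta-\theta|\le|\widehat\theta_{\rm FE}-\theta|+C_0N^{-a}$. Projection onto an interval is a contraction, so also
$$|\widetilde\theta-\theta|\le|\widehat\theta_{\rm CRE}-\theta|+\big(|\widehat\theta_{\rm FE}-\theta|-C_0N^{-a}\big)_+ .$$
Propositions 3 and 4 give the two bounds, since $a<\rho<1/2$. ∎
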